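# Incrementally adapted graphs learn smooth level sets of spatial transcriptomics images at the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The STARK denoiser of Kubal et al. starts from a spatial graph and repeatedly recomputes its Gaussian weights from the current image. These weights have no directional parameter. We prove that repetition alone lets them learn curved geometry of arbitrarily high order. Our scheme alternates STARK's weight update with a weighted average of the data, shrinks the spatial scale, and reuses the same data throughout. Take $m$ random pixels in dimension $n$ and $R$ reads. For expression gradients that are merely Lipschitz but have $C^\alpha$ level sets, $\mathcal O(\log\log m)$ rounds give uniform error $m^{-\alpha/(\alpha+n-1)}+R^{-\alpha/(3\alpha+n-1)}$, up to logarithms. Sharp $C^\alpha$ tissue boundaries are located to within $m^{-\alpha/(\alpha+n-1)}$, up to logarithms, which is far below the pixel spacing. Both rates are minimax. They hold for every $\alpha>1$ and $n\ge2$, down to one read per pixel, and uniformly in the number of genes. On gradients, every linear smoother is polynomially slower at bounded depth. The proof is a renormalization argument in coordinates that follow a level set.

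## 1. Introduction

At low sequencing depth, expression can be estimated only by pooling pixels, and the difficulty is to decide which ones. Ideally one pools along the level sets of the image, such as the layers of a cortex or the border of an organ. These sets are curved and unknown.

STARK [14] addresses this by alternately updating an image and a graph. Its authors motivate the graph through an anisotropic energy built from the true image, and expect incremental adaptation to approach that oracle. Their statistical bound keeps the pixels fixed and, as they observe, is also satisfied by the raw counts. It therefore leaves open how much geometry an adapted graph can learn.

Earlier theory gives reason for doubt. Neighbourhood filters with isotropic windows fail to exploit the smoothness of an edge [15], and the known remedy is to estimate orientations explicitly [16]. We show that iteration removes this obstacle, at every order of smoothness. We also show that the gain does not depend on edges: it is polynomial even for continuous images.

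### 1.1. Mathematical formulation

#### 1.1.1. Pixels and reads

Fix $n\ge2$, $\alpha>1$ and $L\ge8$. Let $\mathcal Q=[0,1]^n$, and let $\Delta_d$ be the probability simplex on $d$ genes. The true image is a map $F^\star:\mathbb R^n\to\Delta_d$.

The pixels $q_1,\dots,q_m$ are drawn independently from an $L$-Lipschitz density $u$ on $\mathcal Q$ with $1/L\le u\le L$. Each pixel receives $r\ge1$ reads, so $R=mr$. Given the pixels, the observations are independent, with
$$
Y_i\sim \tfrac1r\,\mathrm{Multinomial}(r,F^\star(q_i)),\qquad V_i:=Y_i-F^\star(q_i).
$$
We estimate $F^\star$ at every point of $\mathcal Q^\circ=[1/L,1-1/L]^n$. This is the interpolation problem of [14].

#### 1.1.2. Images with smooth level sets

A *frame at $z$* is an orthonormal coordinate system $(x,y)\in\mathbb R^{n-1}\times\mathbb R$ with origin $z$. Its *cylinder* is $\{|x|\le1/L,\ |y|\le1/L\}$. A function $\varphi$ on $\{|x|\le1/L\}$ is *admissible* if $\|\varphi\|_{C^\alpha}\le L$.

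**Definition 1.1 (Graded images).** The class $\mathcal F_1$ consists of the $L$-Lipschitz images for which every $z\in\mathcal Q$ has a frame and a unit vector $e\in\mathbb R^d$ with these properties.

1. For each $|y_0|\le1/L$, the image is constant on the graph of an admissible $\varphi_{y_0}$ with $\varphi_{y_0}(0)=y_0$. Also $\nabla\varphi_0(0)=0$.
2. In the cylinder, $\langle F^\star(x,y')-F^\star(x,y),e\rangle\ge(y'-y)/L$ whenever $y'>y$.

An example is $F^\star=g\circ v$, where $v$ is a $C^\alpha$ depth coordinate without critical points, like the isodepth of [8]. The curve $g$ need only be Lipschitz, with some combination of genes increasing at a positive rate near each depth.

**Definition 1.2 (Segmented images).** The class $\mathcal F_0$ consists of the images $F_+\mathbb 1_\Omega+F_-\mathbb 1_{\Omega^c}$, with $\Omega$ open and $F_\pm$ both $L$-Lipschitz, that satisfy the following. Write $\Gamma=\partial\Omega$. At each $z\in\Gamma\cap\mathcal Q$:

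1. $|F_+(z)-F_-(z)|\ge1/L$.
2. In the cylinder of some frame at $z$, we have $\Omega=\{y>\varphi_0(x)\}$, with $\varphi_0$ admissible, $\varphi_0(0)=0$ and $\nabla\varphi_0(0)=0$.

We write $\mathcal F_\gamma$, $\gamma\in\{0,1\}$, to treat both classes together.

### 1.2. Method overview

Start from $F^0\equiv0$. Given length scales $h_t$ in space and $\sigma_t$ in expression space, set
$$
\begin{aligned}
\tilde W^t(q,q')&=\exp\Big(-\frac{|q-q'|^2}{h_t^2}-\frac{|F^{t-1}(q)-F^{t-1}(q')|^2}{\sigma_t^2}\Big),\\
F^t(q)&=\frac{\sum_i\tilde W^t(q,q_i)\,Y_i}{\sum_i\tilde W^t(q,q_i)}.
\end{aligned}\tag{U}
$$
Each $F^t$ is a smooth map into $\Delta_d$.

*Graph update.* After row normalization, $\tilde W^t$ is STARK's entropic weight update, without a distance cutoff. The first graph is purely spatial.

*Image update.* The value $F^t(q)$ minimizes $\sum_i\tilde W^t(q,q_i)|F(q)-Y_i|^2$. This is the graph Laplacian term with one endpoint of each edge held at the data. It replaces STARK's linear solve, and all our upper bounds concern (U).

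### 1.3. Roadmap

Section 2 explains the mechanism and fixes the length scales. Section 3 states the results, Section 4 proves the two main theorems, and Section 5 discusses their limits. The remaining proofs are in Appendix A.

### 1.4. Summary of contributions

- On graded images, (U) attains the minimax rate up to logarithms. The rate gives the tradeoff between pixels and reads and does not involve the number of genes.
- On segmented images, (U) locates boundaries of any smoothness at the minimax rate, up to logarithms.
- We prove a polynomial gap between the adapted graph and all linear smoothers, on images that have no edges.
- We analyze the full nonlinear iteration, with no sample splitting, no oracle and no assumption on a pilot estimate.

### 1.5. Related work

*Iterated reweighting.* With constant scales, (U) is the rolling guidance filter [22]. Thompson and Braun [20] study the same recursion for change-point regression and prove consistency. Adaptive weights smoothing [17] uses a closely related update with growing windows, and its theory separates regions once the estimates on both sides are accurate [4]. Iterated graph Laplacian schemes are known to converge as the noise vanishes [1]. To our knowledge, none of these analyses yields a rate that improves with the smoothness of the level sets.

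*Risk of neighbourhood filters.* On a planar grid with $m$ pixels and Gaussian noise, linear filters have squared error of order $m^{-1/3}$ on images with edges [2]. Nonlocal means reaches $m^{-1/2}$, up to logarithms, and cannot do better even on a straight edge [15]. An oracle choice of isotropic bandwidth has the same limit [3]. A search over oriented patches gives $m^{-2/3}$, up to logarithms, for $C^2$ edges [16]. The two-stage theory of [18] assumes a pilot that is uniformly accurate outside a thin strip. Theorem 3.2 proves a guarantee of that form.

*Methods that fit the geometry.* The exponent $\alpha/(\alpha+n-1)$ is classical and is attained by fitting piecewise polynomial boundaries [13]. Wedgelets [9] and curvelets [7] exploit smoothness up to $\alpha=2$. Bandlets go further by searching over geometric models [10]. The exponent $\alpha/(3\alpha+n-1)$ is that of anisotropic smoothness $(\alpha,\dots,\alpha,1)$ in known coordinates. Juditsky, Lepski and Tsybakov [12] obtain it for composite functions with $\alpha\le2$, without a monotonicity assumption, by selecting among oriented kernels. What is new here is that these exponents are attained, for all $\alpha$, by averages that never represent a direction or a polynomial.

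*Borrowed ideas.* Alternately learning a direction and narrowing a window is the principle of structural adaptation [11] and of steering kernels [19]. The gain in order with each round resembles $L_2$ boosting [6], acting here on the positions of level sets.

### 1.6. Notation

We write $|\cdot|$ for the Euclidean norm and $\ell=\log m$. The $C^\alpha$ norm controls derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder seminorm of the highest ones. Unless stated otherwise, $C,c>0$ depend only on $(n,\alpha,L)$.

## 2. Anisotropic smoothing from isotropic weights

### 2.1. The mechanism

This subsection is informal and is not used in the proofs.

Suppose that $F^\star$ is locally a function of $y-\varphi(x)$, while the current iterate is a function of $y-\varphi(x)-D(x)$. Thus $D$ is the error in the position of the level sets. When $\sigma_t$ is small, the weights concentrate on a thin curved sheet around a level set of the iterate. Averaging the data over that sheet changes the error, to first order, by
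$$
D\longmapsto D-(\text{Gaussian average of }D\text{ at scale }h_t).
$$
This map lowers the degree of a polynomial. Each derivative of the new error is therefore controlled by higher derivatives of the old one. The highest derivative we track is not reduced, but shrinking $h_t$ makes it harmless. The sheets can then be made thinner in every round, until they hold too few pixels or reads.

### 2.2. The schedule

For the class $\mathcal F_\gamma$, put
$$
b=\max\big\{m^{-1/(\alpha+n-1)},\ R^{-1/((2\gamma+1)\alpha+n-1)}\big\},
$$
$$
\kappa=2\alpha-1,\qquad k=\max\{n,\lceil2\alpha\rceil\},\qquad \nu=\frac{\alpha-1}{2\alpha},\qquad\theta=\frac{\nu}{\kappa(k+1)}.
$$
For $t\ge1$ define
$$
X_t=b^{-(1+\theta)^{1-t}/2},\qquad h_t=bX_t,\qquad\bar w_t=b^\alpha X_t^\kappa,\qquad\rho_t=X_t^{-\theta},\qquad\delta_t=\rho_t^\kappa .
$$
The number $\bar w_t$ is the intended thickness of the sheets. We have $\bar w_1=h_1$. For $t\ge2$,
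$$
h_t=\rho_th_{t-1},\qquad\bar w_t=\delta_t\bar w_{t-1},\qquad\delta_{t-1}\le\delta_t .
$$

**Algorithm 2.1.** Fix a constant $A\ge1$.

1. Let $N$ be the last $t$ with $X_t\ge\ell^A$.
2. Set $\sigma_t=\bar w_t$ if $\gamma=1$, and $\sigma_t=\delta_t$ if $\gamma=0$.
3. Run (U) for $t=1,\dots,N$ and return $F^N$.

Since $m^{-1}\le b\le m^{-c}$, for large $m$ we have
$$
1\le N\le1+\frac{\log\ell}{\log(1+\theta)},\qquad\bar w_N\le\ell^{2\kappa A}\,b^\alpha .\tag{2.1}
$$

## 3. Theoretical results

In this section $A\ge A_0(n,\alpha,L)$ is fixed and $m\ge m_0(n,\alpha,L,A)$. The depth $r$ and the number of genes $d$ are arbitrary.

### 3.1. Convergence

**Theorem 3.1 (Graded images).** Let $F^\star\in\mathcal F_1$. With probability at least $1-m^{-2}$,
$$
\sup_{\mathcal Q^\circ}|F^t-F^\star|\le2L^2\,\bar w_t\qquad\text{for all }1\le t\le N .
$$
In particular,
$$
\sup_{\mathcal Q^\circ}|F^N-F^\star|\le2L^2\ell^{2\kappa A}\Big(m^{-\frac{\alpha}{\alpha+n-1}}+R^{-\frac{\alpha}{3\alpha+n-1}}\Big).
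$$

As $\alpha$ grows, the second exponent tends to $1/3$. That is the exponent for a Lipschitz function of a single known coordinate.

**Theorem 3.2 (Segmented images).** Let $F^\star\in\mathcal F_0$. With probability at least $1-m^{-2}$, for all $1\le t\le N$ and $q\in\mathcal Q^\circ$,
$$
\operatorname{dist}(q,\Gamma)\ge\ell^C\bar w_t\quad\Longrightarrow\quad|F^t(q)-F^\star(q)|\le\delta_t\le\ell^{-3}.
$$
For $t=N$, the excluded strip has half-width at most $\ell^{C+2\kappa A}m^{-\alpha/(\alpha+n-1)}$.

This strip is polynomially thinner than the pixel spacing $m^{-1/n}$. If $F_\pm$ are the constant profiles of two cell types, labelling each point by the nearer profile is correct everywhere outside the strip. A few more rounds also give the optimal squared error.

**Corollary 3.3 (Two cell types).** Let $F^\star\in\mathcal F_0$, with $F_\pm$ constant and $\emptyset\ne\Gamma\subset[\frac14,\frac34]^n$. After round $N$, run $\lceil\log_2\ell\rceil$ further rounds of (U) with $h_t=\infty$ and $\sigma_t=1/\ell$, using only the pixels in $\mathcal Q^\circ$. The output $\hat F$ satisfies
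$$
\mathbb E\|\hat F-F^\star\|_{L^2(\mathcal Q^\circ)}^2\le\ell^{C'}m^{-\alpha/(\alpha+n-1)},\qquad C'=C'(n,\alpha,L,A).
$$

**Remark 3.4.** We have $\bar w_t=b^{\alpha-(\alpha-1/2)(1+\theta)^{1-t}}$. The exponents in both theorems therefore approach their optimal values geometrically in $t$. Any smaller exponent is reached in a number of rounds that does not depend on $m$.

### 3.2. Optimality

A *linear smoother* is an estimator $\sum_i l_i(q)Y_i$ whose scalar weights depend on the data only through the pixel locations. Kernel ridge regression with a fixed spatial graph and fixed hyperparameters is an example.

**Proposition 3.5 (Lower bounds).** Let $u\equiv1$, $d\ge2$ and $L\ge L_0(n,\alpha)$. The worst-case value of $\mathbb E\|\hat F-F^\star\|^2_{L^2(\mathcal Q^\circ)}$ is at least

1. $c\,(m^{-2\alpha/(\alpha+n-1)}+R^{-2\alpha/(3\alpha+n-1)})$ over $\mathcal F_1$, for every estimator;
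2. $c\,m^{-\alpha/(\alpha+n-1)}$ over the images of Corollary 3.3, for every estimator;
3. $c\,R^{-2/(n+2)}$ over $\mathcal F_1$, for every linear smoother.

Theorem 3.1 and Corollary 3.3 are thus minimax up to logarithms. In the plane at bounded depth, adapting the graph improves the squared error on graded images from $R^{-1/2}$ to $R^{-2\alpha/(3\alpha+1)}$.

The bounds also say how to spend a sequencing budget. For gradients, $R^{(\alpha+n-1)/(3\alpha+n-1)}$ pixels suffice to make full use of $R$ reads. For boundaries of fixed contrast, only the number of pixels affects the rate.

## 4. Proofs of key results

We write $a\lesssim a'$, or $a=\tilde O(a')$, when $|a|\le\ell^Ca'$. The exponent $C$ never depends on $A$, $t$, $d$, $r$ or the location considered. Because $X_t\ge\ell^A$, a quantity that is $\tilde O(X_t^{-c})$ is at most $\ell^{-3}$ once $A$ is large. We use this for finitely many expressions, which determines $A_0$. A term is *negligible* if it is at most $m^Ce^{-c\ell^2}$.

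Put $\varepsilon_t=X_t^{-\nu}=\delta_t^{k+1}$. We omit the index $t$ when it is clear. The schedule gives
$$
\begin{gathered}
h\le X^{-1}\le\varepsilon^2,\qquad(h^\alpha/\bar w)^{1/\alpha}\le\varepsilon,\qquad\delta\le\rho,\qquad\rho^k\le\rho\delta,\\
mh^{n-1}\bar w\ge X^n,\qquad Rh^{n-1}\bar w^{1+2\gamma}\ge X^n .
\end{gathered}\tag{4.1}
$$

A *chart* is a map $(\xi,\eta)\mapsto(h\xi,\,P(h\xi)+w\eta)$, written in any frame, where $h,w>0$ and $P$ is a polynomial of degree less than $\alpha$. It is a diffeomorphism of $\mathbb R^n$ with Jacobian $h^{n-1}w$. Let $\#U$ denote the number of pixels in $U$.

**Lemma 4.1 (Sampling).** With probability at least $1-m^{-2}$, every image $U$ of an axis-parallel box under a chart satisfies
$$
\Big|\#U-m\!\int_Uu\Big|\le C\Big(\ell m\!\int_Uu\Big)^{1/2}+C\ell,\qquad\Big|\sum_{q_i\in U}V_i\Big|\le C\Big(\frac{\ell\,\#U}{r}\Big)^{1/2}.
$$

The proof is in Appendix A. We work on this event from now on. The rest of the argument is deterministic, which is why the data can be reused.

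### 4.1. One round near a level set

Let $c_0=1/(20L^2)$. Fix $z$ within distance $c_0$ of $\mathcal Q^\circ$, with $z\in\Gamma$ if $\gamma=0$. Use the frame at $z$ from Definition 1.1 or 1.2. Let $P$ be the Taylor polynomial of $\varphi_0$ at $0$ of degree $\lceil\alpha\rceil-1$. It has no constant or linear term, and $|\varphi_0(x)-P(x)|\le C|x|^\alpha$.

Starting from $w_1=h_1$, define recursively
$$
\chi_t(\xi,\eta)=(h_t\xi,\,P(h_t\xi)+w_t\eta),\qquad f_t=\frac{F^t\circ\chi_t-F^\star(z)}{\bar w_t^{\gamma}},
$$
$$
\lambda_t=|\partial_\eta f_t(0)|,\qquad w_{t+1}=\frac{\delta_{t+1}w_t}{\lambda_t}.
$$
The widths $w_t$ depend on $z$ and on the data. They appear only in the analysis.

We call the widths *regular up to $t$* if $\lambda_s\in[(2L)^{-2},(2L)^2]$ for all $s<t$ and if, in the case $\gamma=1$, also $w_t/\bar w_t\in[(2L)^{-1},2L]$. By (2.1), regularity implies $\bar w_t\lesssim w_t\lesssim\bar w_t$. It also implies $w_t\le h_t$, since round $s$ multiplies $w/h$ by $\rho_s^{\kappa-1}/\lambda_{s-1}\le1$.

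Define the one-dimensional profile
$$
g_t(\eta)=\begin{cases}\big(F^\star(0,w_t\eta)-F^\star(z)\big)/\bar w_t,&\gamma=1,\\ \big(F_+(z)-F_-(z)\big)\mathbb 1_{\{\eta>0\}},&\gamma=0.\end{cases}
$$
Let $H_t=h_t$ if $\gamma=1$, and $H_t=c_0+h_t$ if $\gamma=0$. We use three regions in the variables $p=(\xi,\eta)$:
$$
B=\{|\xi|\le1,\ |\eta|\le10\ell\},\qquad B^+=[-20\ell,20\ell]^n,\qquad\mathcal C_t=\{|\xi|\le1,\ |w_t\eta|\le H_t\}.
$$

Set $M=(2k+n+1)(k+1)+1$. The induction carries three properties.

- **(I$_t$)** On $B$, $\ |\partial_\xi^\beta\partial_\eta^jf_t|\le\ell^M\delta_t^{|\beta|}$ for $1\le|\beta|+j\le k$.
- **(II$_t$)** $\|f_t-g_t*\psi_t\|_{C^1(B)}\le\ell^{-3}$ for a centred Gaussian density $\psi_t(\eta)$ with variance in $[\frac14,\frac12]$.
- **(III$_t$)** For some unit vector $e$, we have $\langle\partial_\eta f_t,e\rangle\ge c$ when $|\xi|,|\eta|\le1$. Moreover $\pm\langle f_t(\xi,\eta)-f_t(\xi,0),e\rangle\ge c$ at points of $\mathcal C_t$ with $\pm\eta\ge1$.

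Property (I$_t$) is the central one. It says that the iterate varies along the true level set only on the scale $h_t/\delta_t$, which is much longer than the window.

**Lemma 4.2 (The image in a chart).** Suppose the widths are regular up to $t$, and let $f^\star=(F^\star\circ\chi_t-F^\star(z))/\bar w^\gamma$. Then $g_t$ is $C$-Lipschitz on each open half-line. On $B^+$ we have $|g_t|\le C\ell$ and $f^\star=\tilde O(1)$. Moreover $f^\star=g_t(\eta)+\tilde O(\varepsilon)$ on $B^+$, outside a slab $|\eta|\lesssim\varepsilon$.

*Proof.* The claims about $g_t$ follow from its definition and from regularity. If $\gamma=0$, the boundary lies in the slab $|\eta|\lesssim h^\alpha/w\lesssim\varepsilon$, and $F_\pm$ vary by $\tilde O(h)$ on $\chi_t(B^+)$. This settles that case.

Let $\gamma=1$. Put $y_0=w\eta$ and $\Delta=\varphi_{y_0}-\varphi_0$. For $|x|\le c$ both graphs lie in the cylinder, so
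$$
|\Delta(x)|/L\le|F^\star(x,\varphi_{y_0}(x))-F^\star(x,\varphi_0(x))|=|F^\star(0,y_0)-F^\star(0,0)|\le L|y_0| .
$$
Also $\|\Delta\|_{C^\alpha}\le2L$. The interpolation inequality $\|\nabla\Delta\|_\infty\le C\|\Delta\|_\infty^{1-1/\alpha}\|\Delta\|_{C^\alpha}^{1/\alpha}$ on this ball gives $|\nabla\Delta|\lesssim w^{1-1/\alpha}$. Since $\Delta(0)=y_0$, for $x=h\xi$ we obtain
$$
|\varphi_{y_0}(x)-P(x)-y_0|\lesssim h^\alpha+hw^{1-1/\alpha}\lesssim\varepsilon w .
$$
Thus $\chi_t(\xi,\eta)$ is within $\tilde O(\varepsilon w)$ of a point where $F^\star$ equals $F^\star(0,y_0)$. The Lipschitz bound finishes the proof. ∎

In the next two lemmas, the *standing hypothesis* is that either $t=1$, or else $2\le t\le N$, the widths are regular up to $t$, and (I$_{t-1}$) and (III$_{t-1}$) hold.

Put $G=F^{t-1}\circ\chi_t/\sigma_t$ and $Z=(\chi_t/h,\,G)$. The weight between $\chi_t(p)$ and $\chi_t(p')$ is $e^{-E(p,p')}$, where
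$$
E(p,p')=|Z(p)-Z(p')|^2 .
$$
If $t=1$, then $G=0$. If $t\ge2$, then $\sigma_t=\delta\,\bar w_{t-1}^\gamma$, and hence
$$
G(\xi,\eta)=\text{const}+\delta^{-1}f_{t-1}(\rho\xi,\ \delta\eta/\lambda_{t-1}).\tag{4.2}
$$
This rescaling maps $B^+$ into the unit ball. By (I$_{t-1}$) and $\delta_{t-1}\le\delta$,
$$
|\partial_\xi^\beta\partial_\eta^jG|\lesssim\rho^{|\beta|}\delta^{|\beta|+j-1}\quad\text{on }B^+,\qquad1\le|\beta|+j\le k .\tag{4.3}
$$
The choice of $w_t$ makes $e_0:=\partial_\eta G(0)$ a unit vector. By (4.3),
$$
\nabla_\xi G=\tilde O(\rho),\qquad\partial_\eta G=e_0+\tilde O(\rho)\qquad\text{on }B^+ .\tag{4.4}
$$
Both (4.3) and (4.4) also hold for $t=1$, with $e_0=0$.

Let $T$ denote truncation of a real number to $[-20\ell,20\ell]$.

**Lemma 4.3 (The weights live on a thin sheet).** There is $c_1\in(0,1)$ such that, under the standing hypothesis, for $p\in B\cup\mathcal C_t$ and $p'\in\mathbb R^n$,
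$$
E(p,p')\le c_1\ell^2\quad\Longrightarrow\quad|\chi_t(p)-\chi_t(p')|\le\ell h\ \text{ and }\ |T\eta-T\eta'|\le\ell .
$$

*Proof.* The first conclusion comes from the spatial part of $E$. It gives $|\xi'|\le2\ell$, so $P(h\xi)$ and $P(h\xi')$ are $\tilde O(h^2)$. For $t=1$ we have $w=h$, and the spatial part also gives the second conclusion if $c_1\le\frac14$.

Let $t\ge2$. Both $|w\eta|$ and $|w\eta'|$ are at most $H_t+12\ell h\le H_{t-1}$. So both points lie in $\chi_{t-1}(\mathcal C_{t-1})$.

Put $v=\langle G,e\rangle$. By (4.2) and (III$_{t-1}$), we have $\partial_\eta v\ge c$ for $|\eta|\le\lambda_{t-1}/\delta$. Beyond this range, $\pm(v(\xi,\eta)-v(\xi,0))\ge c/\delta$, with the sign of $\eta$. By (4.4), $c/\delta$ exceeds the oscillation of $v$ on $B^+$.

Suppose $T\eta'-T\eta>\ell$. Then $\eta'\ge T\eta'$ and $\eta\le T\eta$, and the preceding facts give
$$
v(p')-v(p)\ge v(\xi',T\eta')-v(\xi,T\eta)\ge c\ell-\tilde O(\rho).
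$$
This contradicts $E\le c_1\ell^2$ if $c_1$ is small. The case $T\eta-T\eta'>\ell$ is symmetric. ∎

A *cell* is a half-open axis-parallel cube in the $p$ variables, of side between $\varepsilon/2$ and $\varepsilon$, whose image lies in $\mathcal Q$. By (4.1), the image $U$ of a cell satisfies $m\int_Uu\gtrsim\varepsilon^nX^n\ge X$. Lemma 4.1 therefore gives
$$
\#U=(1+\tilde O(\varepsilon))\,m\!\int_Uu>0,\qquad\Big|\sum_{q_i\in U}V_i\Big|\lesssim\varepsilon\,\#U .\tag{4.5}
$$

**Lemma 4.4 (Renormalization).** Under the standing hypothesis, (I$_t$) and (II$_t$) hold.

*Proof.* Write $p_i=\chi_t^{-1}(q_i)$, $K=m\,u(z)h^{n-1}w$ and $\mu=w/h\le1$. Then $f_t=S_1/S_0$, where
$$
S_0(p)=\frac1K\sum_ie^{-E(p,p_i)},\qquad S_1(p)=\frac1K\sum_ie^{-E(p,p_i)}\Big(f^\star(p_i)+\frac{V_i}{\bar w^\gamma}\Big).
$$

*Step 1: From sums to integrals.* Let $\zeta$ be a smooth cutoff on $\mathbb R^{n-1}$ with bounded derivatives, equal to $1$ for $|s|\le\ell$ and to $0$ for $|s|\ge2\ell$. Define
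$$
D=G(\xi,\eta)-G(\xi+s,\eta'),
$$
$$
I[g](\xi,\eta)=\int_{-20\ell}^{20\ell}\!\int\zeta(s)\,e^{-|s|^2-\mu^2(\eta-\eta')^2-|D|^2}g(\eta')\,ds\,d\eta' .
$$
We claim that
$$
\|S_0-I[1]\|_{C^k(B)}+\|S_1-I[g_t]\|_{C^k(B)}\lesssim\varepsilon .\tag{4.6}
$$

Fix $p\in B$ and a derivative $\partial$ in $p$ of order at most $k$. Set $\Psi(p')=\partial e^{-E(p,p')}$. By (4.3), the derivatives of $Z$ of orders $1$ to $k$ are $\tilde O(1)$ on $B^+$. Hence $\|\Psi\|_{C^k(B^+)}\lesssim1$. Outside $B^+$ we have $|\Psi|\lesssim(1+E)^ke^{-E}$, and $E>c_1\ell^2$ by Lemma 4.3. The pixels outside $B^+$ therefore contribute a negligible amount.

For the noise, apply the fundamental theorem of calculus in each coordinate. This writes $\Psi$ on $B^+$ as a superposition of indicators of boxes, with total mass at most $(1+40\ell)^n\|\Psi\|_{C^n}$. Since $k\ge n$ and $\chi_t(B^+)$ contains $\tilde O(K)$ pixels, Lemma 4.1 and (4.1) yield
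$$
\frac1{K\bar w^\gamma}\Big|\sum_{p_i\in B^+}\Psi(p_i)V_i\Big|\lesssim(Kr\bar w^{2\gamma})^{-1/2}\lesssim X^{-n/2}\le\varepsilon .
$$

For the signal, partition $B^+$ into cells. On $\chi_t(B^+)$ the density is $u(z)(1+\tilde O(h))$. By (4.5), a cell of volume $\upsilon$ holds $K\upsilon(1+\tilde O(\varepsilon))$ pixels. The cells meeting the slab of Lemma 4.2 have total volume $\tilde O(\varepsilon)$. On every other cell, $\Psi$ and $g_t$ oscillate by $\tilde O(\varepsilon)$, and $f^\star=g_t+\tilde O(\varepsilon)$. Thus
$$
\partial S_0(p)=\int_{B^+}\Psi+\tilde O(\varepsilon),\qquad\partial S_1(p)=\int_{B^+}\Psi\,g_t+\tilde O(\varepsilon).
$$

Finally, $P(h\xi)/h$ and its derivatives are $\tilde O(h)$ on $B^+$. Replacing the spatial part of $E$ by $|\xi-\xi'|^2+\mu^2(\eta-\eta')^2$ therefore costs $\tilde O(h)$. Inserting $\zeta(\xi'-\xi)$ before differentiating has negligible cost. The substitution $\xi'=\xi+s$ gives (4.6).

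*Step 2: Tangential derivatives.* In $I[g]$, the variable $\xi$ appears only through the difference $D$. By (4.4), on the domain of integration,
$$
D=(\eta-\eta')e_0+\tilde O(\rho),\qquad\partial_\eta D=e_0+\tilde O(\rho).\tag{4.7}
$$
Every other derivative of order at most $k$ satisfies
$$
|\partial_\xi^\beta\partial_\eta^jD|\lesssim\rho\,\delta^{|\beta|}.\tag{4.8}
$$
There are three cases.

- If $j\ge1$, the derivative equals $\partial_\xi^\beta\partial_\eta^jG(\xi,\eta)$. Since $(\beta,j)\ne(0,1)$, the bound follows from (4.3) and $\delta\le\rho$.
- If $j=0$ and $1\le|\beta|<k$, the derivative is a difference of two values of $\partial_\xi^\beta G$ at distance at most $C\ell$. By (4.3), the gradient of $\partial_\xi^\beta G$ is $\tilde O(\rho^{|\beta|}\delta^{|\beta|})$. The mean value theorem gives the bound.
- If $j=0$ and $|\beta|=k$, then (4.3) bounds each of the two terms by $\tilde O(\rho^k\delta^{k-1})$. By (4.1), $\rho^k\delta^{k-1}\le\rho\delta^k$.

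The factor $\rho$ in (4.7) and (4.8) absorbs all logarithms inherited from the previous round. Consequently $|\partial_\xi^\beta\partial_\eta^jD|\le C\ell\,\delta^{|\beta|}$ for all $|\beta|+j\le k$. This bound does not involve $M$.

By the chain and product rules, the corresponding derivative of the exponential in $I[g]$ is at most $C\ell^{2k}\delta^{|\beta|}$. The domain of integration has volume at most $C\ell^n$, and $|g_t|\le C\ell$. Using (4.6) and $\varepsilon=\delta^{k+1}$, we get
$$
|\partial_\xi^\beta\partial_\eta^jS_0|+|\partial_\xi^\beta\partial_\eta^jS_1|\le C\ell^{2k+n+1}\delta^{|\beta|}\quad\text{on }B,\qquad|\beta|+j\le k.\tag{4.9}
$$

*Step 3: The new profile.* Let $a=\mu^2+|e_0|^2$. Then $a\in[1,2]$, because $\mu=1$ for $t=1$ and $|e_0|=1$ for $t\ge2$. Put $\psi_t(\eta)=(a/\pi)^{1/2}e^{-a\eta^2}$. By (4.6) and (4.7), on $B$,
$$
S_0=\pi^{n/2}a^{-1/2}+\tilde O(\rho),\qquad S_1=\pi^{n/2}a^{-1/2}\,g_t*\psi_t+\tilde O(\rho).
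$$
The same estimates hold after one derivative in $\eta$. The Gaussian tails omitted from $I[g]$ are negligible.

In particular $S_0\ge1$. The quotient rule and (4.9) now give (I$_t$). Then $\nabla_\xi f_t=\tilde O(\delta)$, which together with the last display gives (II$_t$). ∎

### 4.2. Proof of Theorem 3.1

Let $\mathcal Q_t$ be the set of points within $4h_t$ of $\mathcal Q^\circ$. We show by induction that, at every $z\in\mathcal Q_t$, the widths are regular up to $t$ and (I$_t$) and (II$_t$) hold. For $t=1$ this is Lemma 4.4. Assume it for $t$.

*Accuracy.* The profile $g_t$ vanishes at $0$ and has Lipschitz constant at most $Lw_t/\bar w_t\le2L^2$. Since $\int|\eta|\psi_t\le\pi^{-1/2}$, property (II$_t$) gives
$$
|F^t(z)-F^\star(z)|=\bar w_t|f_t(0)|\le2L^2\bar w_t\qquad(z\in\mathcal Q_t).\tag{4.10}
$$

*Widths.* Take $e$ from Definition 1.1. Then $\langle g_t',e\rangle\ge w_t/(L\bar w_t)$ almost everywhere on $|\eta|\le20\ell$. By (II$_t$), on $B$,
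$$
\frac1{2L}\frac{w_t}{\bar w_t}\le\langle\partial_\eta f_t,e\rangle\le|\partial_\eta f_t|\le2L\frac{w_t}{\bar w_t}.\tag{4.11}
$$
Hence $\lambda_t\in[(2L)^{-2},(2L)^2]$. Also $w_{t+1}/\bar w_{t+1}=w_t/(\bar w_t\lambda_t)\in[(2L)^{-1},2L]$. So the widths are regular up to $t+1$.

*Separation.* Let $t<N$ and $z\in\mathcal Q_{t+1}$. Inequality (4.11) proves (III$_t$) for $|\eta|\le10\ell$. The set $\chi_t(\mathcal C_t)$ lies within $3h_t$ of $z$, and hence in $\mathcal Q_t$. At its points with $\pm\eta\ge10\ell$, Definition 1.1 and (4.10) give
$$
\pm\langle f_t(\xi,\eta)-f_t(\xi,0),e\rangle\ge\frac{w_t|\eta|}{L\bar w_t}-4L^2\ge1 .
$$

Thus (III$_t$) holds at $z$, with a constant that does not depend on $t$. Lemma 4.4 completes the induction. The theorem follows from (4.10) and (2.1). ∎

### 4.3. Proof of Theorem 3.2

Fix $z\in\Gamma$ within $c_0$ of $\mathcal Q^\circ$. We add a fourth property to the induction.

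- **(IV$_t$)** At points of $\mathcal C_t$ with $|\eta|\ge5\ell$, $\ |(F^t-F^\star)\circ\chi_t|+|\nabla f_t|\le\delta_t$.

Assume the standing hypothesis, and also (IV$_{t-1}$) if $t\ge2$. Lemma 4.4 gives (I$_t$) and (II$_t$).

*Step 1: Proof of (IV$_t$).* Fix $p\in\mathcal C_t$ with $\eta\ge5\ell$, the other sign being symmetric. Put $q=\chi_t(p)$.

Consider the convex region $\{|\xi'|\le3\ell,\ |w\eta'|\le H_t+3\ell h\}$. For $t\ge2$, the rescaling in (4.2) maps it into $\mathcal C_{t-1}$. There, (I$_{t-1}$) and (IV$_{t-1}$) give $|\nabla_\xi f_{t-1}|\lesssim\delta$ and $|\partial_\eta f_{t-1}|\lesssim1$. Hence $|\nabla Z|\lesssim1$ on the region. This is also true for $t=1$.

Partition $\mathbb R^n$ into cubes of side $\varepsilon$. Call a cube *active* if it contains a point $p'$ with $E(p,p')\le c_1\ell^2$. By Lemma 4.3, active cubes are cells, lie in the region above, and lie in $\{\eta'\ge3\ell\}$. Their images therefore lie in $\Omega$, within $\tilde O(h)$ of $q$.

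On an active cell, $Z$ oscillates by $\tilde O(\varepsilon)$ and $|Z-Z(p)|\le2\ell$. It follows that, on such a cell:

- $e^{-E(p,\cdot)}$ is constant up to a factor $1+\tilde O(\varepsilon)$;
- $\nabla_pE(p,\cdot)=2\nabla Z(p)^{T}(Z(p)-Z(\cdot))$ is $\tilde O(1)$ and oscillates by $\tilde O(\varepsilon)$;
- the average of $Y_i-F^\star(q)$ over its pixels is $\tilde O(\varepsilon)$, by (4.5).

The cell containing $p$ holds a pixel of weight at least $\frac12$. So inactive cubes remain negligible after normalization. Writing $W_i$ for the normalized weights and summing over cells, we obtain
$$
\sum_iW_i\,(Y_i-F^\star(q))=\tilde O(\varepsilon),\qquad\sum_iW_i\,(Y_i-F^\star(q))\otimes\nabla_pE(p,p_i)=\tilde O(\varepsilon).
$$
The first sum is $F^t(q)-F^\star(q)$. Moreover,
$$
\nabla f_t(p)=-\sum_iW_i\,(Y_i-F^t(q))\otimes\nabla_pE(p,p_i),
$$
and $\sum_iW_i|\nabla_pE(p,p_i)|\lesssim1$. Hence $\nabla f_t(p)=\tilde O(\varepsilon)$ as well. Since $\varepsilon=\delta^{k+1}$, this proves (IV$_t$).

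*Step 2: Closing the induction.* Let $J=F_+(z)-F_-(z)$ and $e=J/|J|$. We have $1/L\le|J|\le\sqrt2$ and $(g_t*\psi_t)'=J\psi_t$. By (II$_t$), $\lambda_t\in[(2L)^{-2},(2L)^2]$, and (III$_t$) holds for $|\eta|\le10\ell$.

At the other points of $\mathcal C_t$, the value of $F^\star$ is within $2Lc_0$ of $F_\pm(z)$. So (II$_t$) and (IV$_t$) give
$$
\pm\langle f_t(\xi,\eta)-f_t(\xi,0),e\rangle\ge\tfrac12|J|-2Lc_0-\delta_t-\ell^{-3}\ge\frac1{4L}.
$$
This proves (III$_t$) with a constant that does not depend on $t$, and the induction closes.

*Step 3: Conclusion.* Let $q\in\mathcal Q^\circ$ with $\operatorname{dist}(q,\Gamma)\le c_0$, and let $z$ be a nearest point of $\Gamma$. In the frame at $z$ we have $q=(0,\pm\operatorname{dist}(q,\Gamma))$. Since $5\ell w_t\le\ell^C\bar w_t$, the claim at $q$ follows from (IV$_t$).

If $\operatorname{dist}(q,\Gamma)>c_0$, use instead the charts $\chi_t(p)=q+h_tp$, with $f_t=F^t\circ\chi_t$. We prove the inequality in (IV$_t$) on $|p|\le1$ by induction. For $t\ge2$ we have $G(p)=f_{t-1}(\rho p)/\delta$, so $|\nabla G|\le1$ on $|p|\le3\ell$. For $t=1$ we have $G=0$. The spatial part of $E$ confines the active cells to this ball, whose image does not meet $\Gamma$. Estimate (4.5) holds because $h\ge\bar w$. The argument of Step 1 now applies unchanged. ∎

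## 5. Discussion

An incrementally adapted graph can learn curved level sets of any smoothness, as accurately as any estimator up to logarithms. Recomputing Gaussian weights $\mathcal O(\log\log m)$ times supplies the geometric information that other optimal methods obtain by searching over orientations or polynomials.

The results have several limits.

- The schedule uses $\alpha$, the class of the image, and a bound on $L$.
- The logarithmic powers and the threshold $m_0$ are large. We make no claim about performance at current sample sizes.
- The contrast is bounded below in Euclidean norm, and the classes exclude junctions of boundaries.
- Pixel locations are random. On a regular grid of point samples, a boundary cannot in general be located below the grid spacing [13].

We have also not analyzed STARK's Laplacian solve. That solve retains a fraction of each pixel's own noise, whereas (I$_t$) requires smoothness along level sets. It is open whether the unmodified method attains these rates, and whether $\log\log m$ rounds are necessary.

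## References

[1] S. Aleotti, D. Bianchi, F. Boßmann, M. Donatelli, P. Maurino. Iterated graph Laplacian for image restoration problems. arXiv:2607.17313.

[2] E. Arias-Castro, D. Donoho. Does median filtering truly preserve edges better than linear filtering? *Ann. Statist.* 37 (2009).

[3] E. Arias-Castro, J. Salmon, R. Willett. Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods. *SIAM J. Imaging Sci.* 5 (2012).

[4] S. Becker, P. Mathé. A new perspective on the propagation-separation approach. arXiv:1302.1129.

[5] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9 (2005).

[6] P. Bühlmann, B. Yu. Boosting with the $L_2$ loss. *J. Amer. Statist. Assoc.* 98 (2003).

[7] E. Candès, D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* 57 (2004).

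[8] U. Chitra et al. Mapping the topography of spatial gene expression with interpretable deep learning. *Nat. Methods* 22 (2025).

[9] D. Donoho. Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* 27 (1999).

[10] C. Dossal, E. Le Pennec, S. Mallat. Bandlet image estimation with model selection. *Signal Process.* 91 (2011).

[11] M. Hristache, A. Juditsky, V. Spokoiny. Direct estimation of the index coefficient in a single-index model. *Ann. Statist.* 29 (2001).

[12] A. Juditsky, O. Lepski, A. Tsybakov. Nonparametric estimation of composite functions. *Ann. Statist.* 37 (2009).

[13] A. Korostelev, A. Tsybakov. *Minimax Theory of Image Reconstruction.* Springer, 1993.

[14] S. Kubal, N. Graham, M. Heitz, A. Warren, M. P. Friedlander, Y. Plan, G. Schiebinger. STARK denoises spatial transcriptomics images via adaptive regularization. arXiv:2512.10994.

[15] A. Maleki, M. Narayan, R. Baraniuk. Suboptimality of nonlocal means for images with sharp edges. arXiv:1111.5867.

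[16] A. Maleki, M. Narayan, R. Baraniuk. Anisotropic nonlocal means denoising. arXiv:1112.0311.

[17] J. Polzehl, V. Spokoiny. Adaptive weights smoothing with applications to image restoration. *J. R. Stat. Soc. B* 62 (2000).

[18] J. Salmon, R. Willett, E. Arias-Castro. A two-stage denoising filter: the preprocessed Yaroslavsky filter. arXiv:1208.6516.

[19] H. Takeda, S. Farsiu, P. Milanfar. Kernel regression for image processing and reconstruction. *IEEE Trans. Image Process.* 16 (2007).

[20] J. Thompson, W. J. Braun. Anisotropic local constant smoothing for change-point regression function estimation. arXiv:2012.00180.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[22] Q. Zhang, X. Shen, L. Xu, J. Jia. Rolling guidance filter. *ECCV*, 2014.

## Appendix A. Deferred proofs

**Proof of Lemma 4.1.** Each set $U$ is defined by $2n$ polynomial inequalities of degree at most $\lceil\alpha\rceil$. These sets form a class of VC dimension at most $C$.

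The relative deviation inequality [5, Theorem 5.1] implies the following for a class of VC dimension $V$. With probability at least $1-\tau$, every set of probability $p$ has empirical frequency within $C(\sqrt{p\iota}+\iota)$ of $p$, where $\iota=(V\log m+\log(1/\tau))/m$. Taking $\tau=m^{-3}$ gives the first bound.

Now condition on the pixels. By Sauer's lemma, the class selects at most $m^C$ index sets $I$. For each nonempty one, $r\sum_{i\in I}V_i$ is a sum of $r|I|$ independent centred vectors, one per read. Hence $\mathbb E|\sum_IV_i|\le\sqrt{|I|/r}$. Changing one read changes this norm by at most $\sqrt2/r$. The bounded differences inequality gives
$$
\mathbb P\Big\{\Big|\sum_{i\in I}V_i\Big|>(1+s)\sqrt{|I|/r}\Big\}\le e^{-s^2}.
$$
Take $s=C\sqrt\ell$ and apply a union bound. ∎

**Proof of Corollary 3.3.** Here constants may depend on $A$. Let $\mathcal S$ be the strip excluded by Theorem 3.2 at $t=N$. It is deterministic and has volume at most $\ell^Cb^\alpha$.

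By Chernoff's inequality and the noise bound above, the following hold with probability $1-\mathcal O(m^{-2})$.

- The conclusion of Theorem 3.2 holds.
- The strip contains at most $m\ell^Cb^\alpha$ pixels.
- Each of the two cell types has at least $cm$ pixels in $\mathcal Q^\circ\setminus\mathcal S$, and their average noise has norm at most $C\sqrt{\ell/m}$.

Let $\mathcal E_t=\sup_{\mathcal Q^\circ\setminus\mathcal S}|F^t-F^\star|$, so that $\mathcal E_N\le\ell^{-3}$. Suppose $\mathcal E_t\le\ell^{-3}$ and take $q\in\mathcal Q^\circ\setminus\mathcal S$. In the next round, pixels outside $\mathcal S$ of the same type as $q$ have weights in $[1-4\ell^2\mathcal E_t^2,1]$. Those of the other type have negligible weights. Pixels in $\mathcal S$ have weights at most $1$. Therefore
$$
\mathcal E_{t+1}\le C_1\ell^2\mathcal E_t^2+\tau,\qquad\tau=C\big(\sqrt{\ell/m}+\ell^Cb^\alpha\big).
$$
In particular $\mathcal E_{t+1}\le\ell^{-3}$. The numbers $y_t=2C_1\ell^2\mathcal E_t$ satisfy $y_N\le e^{-1}$ and $y_{t+1}\le\max\{y_t^2,4C_1\ell^2\tau\}$. After $\lceil\log_2\ell\rceil$ rounds, $\mathcal E_t\le2\tau$.

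The squared error is then at most $2|\mathcal S|+4\tau^2\le\ell^Cb^\alpha$. On the exceptional event it is at most $2$. ∎

**Proof of Proposition 3.5.** We use images $(f,1-f,0,\dots,0)$ and the following form of Assouad's lemma [21, Theorem 2.12]. Suppose $J$ perturbations with disjoint supports can be switched on and off independently. Suppose each has squared $L^2$ norm $s$, and each switch changes the law of the data by at most $\frac12$ in total variation. Then every estimator has worst-case risk at least $cJs$.

Let $\Lambda(s)=\frac12+\frac1{10n}\max\{-2n,\min\{s,2n\}\}$.

*Part 1.* Use the standard coordinates $(x,y)$ and put $w=b^\alpha$. Pack $\mathcal Q^\circ$ with $J\ge c/(b^{n-1}w)$ boxes of size $b\times\dots\times b\times w$, with corners $(x_j,y_j)$. Let $\Upsilon\neq0$ be a smooth bump whose support lies in $(0,1)^n$ and has volume at most $\frac12$. For $\omega\in\{0,1\}^J$ and a small $c'=c'(n,\alpha)$, set
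$$
f_\omega(x,y)=\Lambda(y)+c'w\sum_j\omega_j\,\Upsilon\Big(\frac{x-x_j}b,\frac{y-y_j}w\Big).
$$
These functions take values in $[\frac14,\frac34]$ and are uniformly Lipschitz. Near $\mathcal Q$ they satisfy $\partial_yf_\omega\ge1/(20n)$ and $|\nabla_xf_\omega|\le Cb^{\alpha-1}$.

Apply the implicit function theorem in the variables $(x/b,y/w)$. It shows that the level sets are graphs whose derivatives of order $j\ge1$ are $\mathcal O(b^{\alpha-j})$. These graphs are uniformly $C^\alpha$. Rotating by an angle $\mathcal O(b^{\alpha-1})$ to a tangent frame preserves this bound, and the monotonicity, up to constants. So the images lie in $\mathcal F_1$ when $L\ge L_0$.

If $b=m^{-1/(\alpha+n-1)}$, the support of a given bump contains a pixel with probability at most $\frac12$. Otherwise $Rb^{n-1}w^3=1$, and one switch has Kullback–Leibler divergence at most $Cc'^2\le\frac12$. In both cases the total variation is at most $\frac12$. Assouad's lemma gives risk at least $cw^2$.

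*Part 2.* Take $f=\mathbb 1_\Omega$, where $\Omega$ is a fixed smooth domain with closure in $(\frac14,\frac34)^n$ whose boundary has a flat piece. With $b=m^{-1/(\alpha+n-1)}$, perturb that piece by $J\ge cb^{1-n}$ disjoint smooth bumps of width $b$ and height $c'b^\alpha$. The resulting boundaries are uniformly $C^\alpha$.

Each switch changes the image on a set of volume $c''/m$, with $c''\le\frac12$. This set contains a pixel with probability at most $\frac12$. The risk is therefore at least $cJ/m\ge cb^\alpha$.

*Part 3.* Let $K=\lceil R^{1/(n+2)}\rceil$. From the Fourier basis of $\mathcal Q^\circ$, choose $J=K^n$ orthonormal cosines $\phi_j$ with nonzero frequencies of size at most $CK$. Each is bounded by $C$ and depends only on $\langle v_j,q\rangle$, for some unit vector $v_j$. With $\tau=c'/K$, the functions
$$
f_{j,\pm}(q)=\Lambda(\langle v_j,q\rangle)\pm\tau\phi_j(q)
$$
take values in $[\frac14,\frac34]$. They define images in $\mathcal F_1$ with flat level sets.

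Condition on the pixels. Put $\mathcal Af=\sum_if(q_i)l_i$ and $S=\sum_i\|l_i\|^2$, with norms in $L^2(\mathcal Q^\circ)$. By the parallelogram law, the risk averaged over $j$ and the sign is at least
$$
\frac{\tau^2}J\sum_j\|\mathcal A\phi_j-\phi_j\|^2+\frac{3S}{16r}.
$$
The Cauchy–Schwarz and Bessel inequalities give
$$
\sum_j\langle\mathcal A\phi_j,\phi_j\rangle=\sum_{i,j}\phi_j(q_i)\langle l_i,\phi_j\rangle\le C\sqrt{mJS}.
$$
So the first term of the averaged risk is at least $\tau^2(1-C\sqrt{mS/J})_+^2$. Whatever the value of $S$, the sum of the two terms is at least
$$
c\min\{\tau^2,J/R\}\ge cR^{-2/(n+2)}.
$$
Averaging over the pixels completes the proof. ∎
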